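\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbr}{\mathbb R}
\newcommand{\bbe}{\mathbb E}
\newcommand{\bbp}{\mathbb P}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\bS}{\mathbf S}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}

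\title{Minimax estimation of a homogeneous L\'evy copula\\ from increments with unknown margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $n$ equidistant increments of a bivariate L\'evy process with positive jumps and no Gaussian part. Its L\'evy copula belongs to a regular analytic family of homogeneous L\'evy copulas. Its marginal tail integrals are $\al_j$-stable ones times unknown factors of H\"older smoothness $\beta_j\ge1$. We show that oscillations of the margins, too fast to be seen in the increments, can imitate a change of the copula parameter. The extent of this effect is measured by the weighted order $\tau$ of a differential equation satisfied by the family. Under a constant rank condition the minimax risk for the parameter is $n^{-\tau/(2\tau+1)+o(1)}$, at every sampling frequency. For the H\"usler--Reiss family with common indices this is $n^{-2\beta/(4\beta+\al)+o(1)}$, and a two-step estimator attains the exponent. For the Clayton family the risk is $n^{-1/2+o(1)}$, even for Lipschitz margins, but the rate $n^{-1/2}$ itself cannot be attained.
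\end{abstract}

\section{Introduction}\label{s1}

Esmaeili and Kl\"uppelberg~\cite{EK2} proposed to estimate a multivariate L\'evy process in two steps, first the margins and then the L\'evy copula. For a bivariate stable Clayton subordinator with equal margins they proved asymptotic normality, at the same rate as for the maximum likelihood estimator of~\cite{EK1}. Their method rests on two premises: the margins are parametric, and all jumps above a threshold are seen individually. Often one has only increments on a time grid and no trustworthy marginal model. We ask how well the dependence parameter can be estimated then.

For increments, van Velsen~\cite{vV} treats a related parametric compound Poisson problem, in which jump sizes are recorded but common jumps are not. B\"ucher and Vetter~\cite{BV} estimate the L\'evy copula nonparametrically by counting large increments. For the spacing $\Delta$ their rate is $(n\Delta)^{-1/2}$ under the bias condition $n\Delta^3\to0$, so it is slower than $n^{-1/3}$. Palmes~\cite{Pal} works at a fixed spacing and obtains logarithmic rates for infinite activity. Homogeneous dependence structures, in particular that of H\"usler and Reiss~\cite{HR}, appear in the graphical models of Engelke, Ivanovs and Th{\o}stesen~\cite{EIT}. Br\"uck, Engelke and Volgushev~\cite{BEV} estimate them consistently for stable margins, and they correct and extend the small-time approximation of~\cite{BV}. To our knowledge, the optimal rate for a L\'evy copula parameter under nonparametric margins has not been determined for any of these families.

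We determine its exponent for bivariate processes with positive jumps and no Gaussian part. The L\'evy copulas $C_\theta$ are homogeneous and satisfy the regularity conditions (A1)--(A3) below. The margins are stable-like with indices $\al_j\in(0,2)$ and H\"older smoothness $\beta_j\ge1$, and these indices are known.

The main finding is that increments do not separate margins from dependence. Let one marginal tail integral oscillate rapidly with a small relative amplitude $a$. The small jumps blur the oscillation, so it leaves almost no trace in that component. The joint tail integral, however, is nonlinear in the margins, and on average it changes by a multiple of $a^2u^2\p_u^2C_\theta$. Other oscillation profiles produce higher derivatives. Hence it matters whether $\p_\theta C_\theta$ can be expressed through such derivatives. We call the smallest weighted order for which this is possible $\tau$ (Definition~\ref{order}). If $\tau$ and the dimensions of certain solution spaces do not depend on $\theta$, then the minimax risk is
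$$\cR_n=n^{-\tau/(2\tau+1)+o(1)}$$
at every sampling frequency (Theorem~\ref{main}). The two standard families lie at opposite ends of this scale. With $\rho=\min_j\beta_j/\al_j$, the H\"usler--Reiss family has $\tau=2\rho$, so that a power of $n$ is lost at every finite smoothness. The Clayton family has $\tau=\infty$ and $\cR_n=n^{-1/2+o(1)}$, although $\sqrt n\,\cR_n\to\infty$.

Several of our tools have a history. The bias correction is a Richardson extrapolation, close to the corrected estimators of Duval~\cite{Du} and Duval and Mariucci~\cite{DM}. Minimum distance fits, and lower bounds from perturbations at high Fourier frequencies, were used for L\'evy processes by Neumann and Rei\ss~\cite{NR}. That a rough nuisance parameter can prevent $\sqrt n$-consistency was shown in other models by Ritov and Bickel~\cite{RB}. For moment matching in lower bounds see Lepski, Nemirovski and Spokoiny~\cite{LNS}.

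Section~\ref{s2} sets up the model, defines $\tau$ and computes it in examples. Section~\ref{s3} introduces a two-step and a joint estimator, whose rates are derived in Section~\ref{s4}. Section~\ref{s5} contains the lower bounds and the main theorem, and Section~\ref{s6} compares the procedures. The lemmas are proved in the Appendix.

\section{Preliminaries}\label{s2}

\subsubsection*{The L\'evy copula}

Let $\bS=(S_1,S_2)$ be a L\'evy process with arbitrary drift, no Gaussian part and a L\'evy measure $\Pi$ on $(0,\infty)^2$. We assume that
\begin{equation}\label{sklar}
\Pi([x,\infty)\times[y,\infty))=C_\theta(U(x),V(y)),\qquad x,y>0,
\end{equation}
where $U$ and $V$ are the marginal tail integrals. By Sklar's theorem for L\'evy copulas (Kallsen and Tankov~\cite{KT}, Th.~3.6), any L\'evy copula and any two marginal tail integrals define a L\'evy measure in this way.

The parameter $\theta$ ranges over a compact convex set $\Theta\subset\bbr^k$ with nonempty interior, and $\dot C_\theta$ is the gradient in $\theta$. The following conditions are assumed throughout.
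\begin{itemize}
\item[(A1)] $C_\theta(u,v)$ is real analytic in $(\theta,u,v)$ for $\theta$ in a neighbourhood of $\Theta$ and $u,v>0$. For $\theta\in\Theta$ it is a L\'evy copula that is homogeneous of order one, with $C_\theta(u,v)\to u$ as $v\to\infty$ and $C_\theta(u,v)\to v$ as $u\to\infty$.
\item[(A2)] The density $\nu_\theta(s,t)=\p_s\p_tC_\theta(e^s,e^t)$ satisfies $0<\nu_\theta(s,t)\lesssim\exp(\min(s,t)-c_0|s-t|)$ for some $c_0>0$. Each partial derivative of positive order of $\log\nu_\theta(s,t)$ in $(\theta,s,t)$ is bounded by a polynomial in $|s-t|$. These bounds are uniform in $\theta\in\Theta$.
\item[(A3)] The map $\theta\mapsto C_\theta$ is injective on $\Theta$, and $\eps\cdot\dot C_\theta\not\equiv0$ for $\eps\in\bbr^k\setminus\{0\}$.
\end{itemize}
The symbol $\lesssim$ denotes an inequality up to a constant that depends neither on $n$ nor on the unknown parameters. Statements involving $n$ are meant for large $n$.

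\subsubsection*{The margins and the observation scheme}

Fix $\al_j\in(0,2)$, $\beta_j\ge1$ and $R>0$. Let $\cU_j$ be the set of nonincreasing functions
$$x\mapsto x^{-\al_j}\exp f(\log x),\qquad \|f\|_{C^{\beta_j}(\bbr)}\le R.$$
For $\beta\in(i,i+1]$ with integer $i$, the $C^\beta$ norm is the sum of the supremum norms of $f,\dots,f^{(i)}$ and the $(\beta-i)$-H\"older constant of $f^{(i)}$. For instance, any margin with a L\'evy density between two positive multiples of $x^{-1-\al_j}$ belongs to $\cU_j$ for $\beta_j=1$ and large $R$. We put
$$\rho_j=\beta_j/\al_j,\qquad\rho=\min(\rho_1,\rho_2)>1/2 .$$

We observe $\bS(i\Delta)$ for $i=1,\dots,n$, where $\Delta>0$ may depend on $n$. The minimax risk is
$$\cR_n=\inf_{\wh\theta}\,\sup\,\bbe|\wh\theta-\theta|,$$
with the supremum over $\theta\in\Theta$, $U\in\cU_1$, $V\in\cU_2$ and all drifts. For $c>0$ the process $(c^{-1/\al_j}S_j(ct))_{j=1,2}$ has the same L\'evy copula as $\bS$, by homogeneity, and its functions $f$ are translates of those of $\bS$. Thus \emph{by rescaling the data we may give $\Delta$ any value}. In particular, $\cR_n$ does not depend on $\Delta$.

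\subsubsection*{The order of a family of L\'evy copulas}

Let $\sigma\ge0$. For $\eps\in\bbr^k$ and functions $p=(p_l)$, $q=(q_l)$ put
\begin{equation}\label{G}
G_{\eps,p,q}(u,v)=\eps\cdot\dot C_\theta(u,v)+\sum_{2\le l\le\sigma/\rho_1}p_l(u)\,\p_u^lC_\theta(u,v)+\sum_{2\le l\le\sigma/\rho_2}q_l(v)\,\p_v^lC_\theta(u,v).
\end{equation}

\begin{definition}\label{order}
Let $\cS_\sigma(\theta)$ be the vector space of all $(\eps,p,q)$, with $p_l,q_l$ real analytic on $(0,\infty)$, such that $G_{\eps,p,q}\equiv0$. The \emph{order} $\tau(\theta)$ is the smallest $\sigma$ for which $\cS_\sigma(\theta)$ has an element with $\eps\ne0$. If there is no such $\sigma$, then $\tau(\theta)=\infty$.

A compact set $\Theta_0\subset\Theta$ is called \emph{$\tau$-regular} if $\tau(\theta)\ge\tau$ on $\Theta_0$ and, for each $\sigma<\tau$, the dimension of $\cS_\sigma(\theta)$ is constant on $\Theta_0$.
\end{definition}

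These dimensions are finite by Lemma~\ref{linear} below. By (A3) we have $\cS_\sigma(\theta)=\{0\}$ for $\sigma<2\rho$, so that $\Theta$ is always $2\rho$-regular. A single point $\{\theta\}$ is always $\tau(\theta)$-regular.

In the next two examples $\Theta$ is a compact interval in $(0,\infty)$. Conditions (A1)--(A3) can be read off from the formulas.

\begin{example}[H\"usler--Reiss L\'evy copula]\label{exHR}
With $\Phi$ the standard normal distribution function, let
$$C_\theta(u,v)=u\,\Phi\Big(\frac{\log(v/u)}{\sqrt\theta}-\frac{\sqrt\theta}2\Big)+v\,\Phi\Big(\frac{\log(u/v)}{\sqrt\theta}-\frac{\sqrt\theta}2\Big).$$
Then $\nu_\theta(s,t)=(2\pi\theta)^{-1/2}\exp\big(\frac{s+t}2-\frac{(s-t)^2}{2\theta}-\frac\theta8\big)$. Differentiation gives the Black--Scholes equation $\dot C_\theta=\frac12u^2\p_u^2C_\theta=\frac12v^2\p_v^2C_\theta$. Hence $\tau(\theta)=2\rho$ for all $\theta$.
\end{example}

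\begin{example}[Clayton L\'evy copula]\label{exCl}
Let $C_\theta=(A+B)^{-\gamma}$, where $A=u^{-\theta}$, $B=v^{-\theta}$ and $\gamma=1/\theta$. Then $\nu_\theta=(1+\theta)AB(A+B)^{-\gamma-2}$ and
$$\dot C_\theta=\gamma^2(A+B)^{-\gamma}\Big(\log(A+B)-\frac{A\log A+B\log B}{A+B}\Big).$$
We show that $\Theta$ is $\infty$-regular.

Put $m_j=\max(1,\lfloor\sigma/\rho_j\rfloor)$ and $m=\max(m_1,m_2)$, and write the two sums in \eqref{G} as $PC_\theta$ and $QC_\theta$. In the variable $A$, the admissible $P$ are exactly the operators $\sum_{l=0}^{m_1}\wt p_l(A)\p_A^l$ with analytic coefficients that annihilate $1$ and $u=A^{-\gamma}$. For any operator of this form,
$$\Xi:=(A+B)^{\gamma+m}PC_\theta=\sum_{l=0}^{m_1}\wt p_l(A)\,(-\gamma)\cdots(-\gamma-l+1)\,(A+B)^{m-l}$$
is a polynomial in $B$ of degree at most $m$. Its coefficient of $B^m$ is $P1$, and its value at $B=0$ is $A^{\gamma+m}PA^{-\gamma}$. The same holds for $Q$ with $A$ and $B$ exchanged.

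Multiply $G_{\eps,p,q}=0$ by $(A+B)^{\gamma+m}$ and apply $\p_A^{m+1}\p_B^{m+1}$. Only the term $\eps\gamma^2(A+B)^m\log(A+B)$ contributes, and it gives a nonzero multiple of $\eps(A+B)^{-m-2}$. Hence $\eps=0$, and $\tau(\theta)=\infty$.

Now $PC_\theta=-QC_\theta$, so that $\Xi$ is a polynomial in $(A,B)$. It has degree at most $m-1$ in each variable and is divisible by $AB(A+B)^{m-\min(m_1,m_2)}$. Conversely, expansion in powers of $A+B$ shows that every such polynomial comes from exactly one pair $(P,Q)$. So $\dim\cS_\sigma(\theta)$ does not depend on $\theta$.
\end{example}

\section{Two-step and joint estimation from increments}\label{s3}

The estimators have two tuning constants, $\tau\in[2\rho,\infty)$ and a small $\kappa\in(0,1)$. We rescale the data so that $\Delta=n^{-1/(2\tau+1)}$, and put
$$b=\Delta^{1-\kappa},\qquad r_j=\min(\rho_j,\tau/2),\qquad h_j=b^{r_j/\beta_j}.$$
Then
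\begin{equation}\label{h}
h_j^{-\al_j}\le b^{-1}\quad\text{and}\quad b^\tau\le h_j^{2\beta_j}\le h_j^{\beta_j+1}.
\end{equation}
For $l\ge2$ and $\sigma<\tau$ the conditions $l\rho_j\le\sigma$ and $lr_j\le\sigma$ are equivalent.

Fix an integer $K\ge(\tau+2)/\kappa$ and let $N=2K+2$. Fix also an interval $I=[x_-,x_+]\subset(0,\infty)$ such that all members of $\cU_1\cup\,\cU_2$ are at least $3$ at $x_-$ and at most $1/2$ at $x_+$.

The drift is removed by passing to
$$Y_i=\bS(2i\Delta)-2\bS((2i-1)\Delta)+\bS((2i-2)\Delta),\qquad i\le n/2 .$$
Let $\wh P_m$ be the empirical distribution of the sums of the $Y_i$ over $\lfloor n/(2m)\rfloor$ disjoint blocks of length $m$. Define the signed measure
$$\wh\Pi=\frac1\Delta\sum_{m=1}^K\frac{(-1)^{m+1}}m\binom Km\wh P_m$$
and, for $x,y\in I$, its tail integrals
$$\wh T(x,y)=\wh\Pi([x,\infty)\times[y,\infty)),\quad\wh T_1(x)=\wh\Pi([x,\infty)\times\bbr),\quad\wh T_2(y)=\wh\Pi(\bbr\times[y,\infty)).$$

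We compare them with the model at the resolution $h_j$. A \emph{test function} on $I^2$ is a smooth $\chi$ with compact support in the interior of $I^2$ and $\|\p_x^i\p_y^l\chi\|_\infty\le h_1^{-i}h_2^{-l}$ for $i+l\le N$. A test function for the $j$th component is defined likewise on $I$, with $\|\chi^{(i)}\|_\infty\le h_j^{-i}$ for $i\le N$. Taking suprema over test functions we obtain the seminorms
$$[F]=\sup_\chi\Big|\iint F\chi\Big|,\qquad[d]_j=\sup_\chi\Big|\int d\,\chi\Big| .$$
They are bounded by the $L^1$ norms. We write $C_\theta(U,V)$ for the function $C_\theta(U(x),V(y))$ on $I^2$.

\subsection{The two-step estimator}

\noindent{\bf Step 1 : } Choose $\wt U\in\cU_1$ with $[\wt U-\wh T_1]_1\le2b^\tau$ and $\wt V\in\cU_2$ with $[\wt V-\wh T_2]_2\le2b^\tau$. Each choice uses one component of the data only.

\medskip
\noindent{\bf Step 2 : } Choose $\wt\theta\in\Theta$ minimizing $[C_\theta(\wt U,\wt V)-\wh T]$ up to an error $b^\tau$.

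\subsection{The joint estimator}

Choose $(\wh\theta,\wh U,\wh V)\in\Theta\times\cU_1\times\cU_2$ such that
$$\max\big\{[\wh U-\wh T_1]_1,\ [\wh V-\wh T_2]_2,\ [C_{\wh\theta}(\wh U,\wh V)-\wh T]\big\}\le2b^\tau .$$

In both procedures we take the first suitable element of a fixed dense sequence, where margins are compared in the supremum norm on $I$. If there is none, we take a fixed element. This makes the estimators measurable.

\section{Asymptotic properties of the estimates}\label{s4}

\subsection{Auxiliary results}

\begin{lemma}\label{pilot}
Uniformly over the model, with probability $1-O(1/n)$,
$$\max\big\{[\wh T_1-U]_1,\ [\wh T_2-V]_2,\ [\wh T-C_\theta(U,V)]\big\}\le b^\tau .$$
\end{lemma}

The rest of the analysis is deterministic. Given $U\in\cU_1$, let $U_0$ be its convolution at bandwidth $h_1$ with a smooth compactly supported kernel of integral one, whose moments of orders $1,\dots,\lceil\beta_1\rceil$ vanish. Since $\beta_1\ge1$, we have on $I$
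\begin{equation}\label{U0}
|U-U_0|\lesssim b^{r_1},\qquad|U_0^{(i)}|\lesssim h_1^{1-i}\quad(i\ge1).
\end{equation}
Define $V_0$ from $V\in\cU_2$ in the same way. Let $J\subset(0,\infty)$ be a fixed compact interval containing the values on $I$ of all margins and of their smoothed versions.

By \eqref{U0} and the chain rule, $\chi(\cdot,y)g(U_0(\cdot),y)$ is a multiple of a test function for each $y$. This gives
\begin{equation}\label{rule1}
\big[d(x)\,g(U_0(x),y)\big]\lesssim[d]_1\,\sup_{y\in I}\|g(\cdot,y)\|_{C^N(J)},
\end{equation}
where $g$ need only be measurable in $y$. If $w$ is smooth with compact support in $(1,2)$, then $w(U_0)U_0'$ is a bounded multiple of a test function, and
\begin{equation}\label{rule2}
-\int_Iw(U_0(x))U_0'(x)\,dx=\int w(u)\,du .
\end{equation}
The same statements hold for the second component, and the last one also holds in two variables.

The next lemma treats the linearized problem. It says that an approximate solution of $G_{\eps,p,q}=0$ with rough coefficients is close to an exact solution.

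\begin{lemma}\label{linear}
{\rm(a)} All spaces $\cS_\sigma(\theta)$ have finite dimension.

{\rm(b)} Let $\Theta_0$ be $\tau$-regular, $\theta\in\Theta_0$ and $\sigma<\tau$. For $\eps\in\bbr^k$ and bounded measurable functions $d_l,e_l$ on $I$ put
\begin{equation}\label{F}
F=\eps\cdot\dot C_\theta(U_0,V_0)+\sum_{2\le l\le\sigma/r_1}d_l(x)\,\p_u^lC_\theta(U_0,V_0)+\sum_{2\le l\le\sigma/r_2}e_l(y)\,\p_v^lC_\theta(U_0,V_0).
\end{equation}
Then there is $(0,p,q)\in\cS_\sigma(\theta)$ such that
\begin{gather*}
|\eps|+\sum_l[d_l-p_l(U_0)]_1+\sum_l[e_l-q_l(V_0)]_2\lesssim[F],\\
\|(p,q)\|_{C^1(J)}\lesssim[F]+\sum_l[d_l]_1+\sum_l[e_l]_2 .
\end{gather*}
\end{lemma}

\subsection{Rates of convergence of the two-step and the joint estimator}

The unresolved parts of the margins change the joint tail integral by an amount of order $b^{2\rho}$. For $\tau>2\rho$ this is much larger than the accuracy $b^\tau$ that we seek. We remove their effect one order at a time.

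\begin{proposition}\label{stab}
Let $\Theta_0$ be $\tau$-regular. Let $\theta\in\Theta_0$, $\theta_*\in\Theta$, $U,U_*\in\cU_1$ and $V,V_*\in\cU_2$ satisfy
$$[U_*-U]_1+[V_*-V]_2+[C_{\theta_*}(U_*,V_*)-C_\theta(U,V)]\lesssim b^\tau .$$
Then $|\theta_*-\theta|\lesssim b^\tau$.
\end{proposition}

\begin{proof}
Write $\eps=\theta_*-\theta$ and $C=C_\theta$.

At a point of $I$, smooth $U_*-U$ at bandwidth $h_1$ with a kernel as above, chosen one-sided so that its support lies in the interior of $I$. The rescaled kernel is $O(1/h_1)$ times a test function. Hence $|U_*-U|\lesssim h_1^{\beta_1}+b^\tau/h_1$ on $I$. By \eqref{h} and \eqref{U0}, and likewise for $V$,
\begin{equation}\label{sup}
|U_*-U_0|+|U-U_0|\lesssim b^{r_1},\qquad|V_*-V_0|+|V-V_0|\lesssim b^{r_2}.
\end{equation}
It follows that $[C_{\theta_*}(U_0,V_0)-C(U_0,V_0)]\to0$. By \eqref{rule2}, $\iint w\,(C_{\theta_*}-C)\to0$ for every smooth $w$ with compact support in $(1,2)^2$. Analyticity, (A3) and compactness give $\eps\to0$ uniformly. Consequently, in the supremum norm,
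\begin{equation}\label{eps}
C_{\theta_*}(U_*,V_*)-C(U_*,V_*)=\eps\cdot\dot C(U_0,V_0)+o(|\eps|).
\end{equation}

For bounded measurable $d=(d_l)$ and $e=(e_l)$ define
$$\Lambda(d,e)=\sum_{2\le l<\tau/r_1}d_l(x)\,\p_u^lC(U_0,V_*)+\sum_{2\le l<\tau/r_2}e_l(y)\,\p_v^lC(U,V_0).$$
Consider the following statement.
\begin{itemize}
\item[$(H_\sigma)$] There are $d,e$ with $[d_l]_1\lesssim b^{\max(\sigma,lr_1)}$, $[e_l]_2\lesssim b^{\max(\sigma,lr_2)}$ and
$$[C(U_*,V_*)-C(U,V)-\Lambda(d,e)]\lesssim b^\tau .$$
\end{itemize}
To prove $(H_0)$, expand $C(U_*,V_*)-C(U,V_*)$ in the first argument about $U_0$. The coefficients are $d_l=((U_*-U_0)^l-(U-U_0)^l)/l!=O(b^{lr_1})$, and the remainder after the terms with $lr_1<\tau$ is $O(b^\tau)$. Since $d_1=U_*-U$, the term $l=1$ has seminorm $O(b^\tau)$ by \eqref{rule1}. Treat $C(U,V_*)-C(U,V)$ in the same way. This proves $(H_0)$, using only the assumptions on $[U_*-U]_1$ and $[V_*-V]_2$.

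Consider the finite grid that consists of $\tau$ and the multiples of $r_1$ and of $r_2$ in $[0,\tau)$. Let $\sigma<\sigma'$ be consecutive grid points, so that $\sigma'\le\sigma+\min(r_1,r_2)$. We show that $(H_\sigma)$ implies both $|\eps|\lesssim b^{\sigma'}$ and $(H_{\sigma'})$. The last step, with $\sigma'=\tau$, then proves the proposition.

Take $d,e$ from $(H_\sigma)$ and define $F$ by \eqref{F}. The terms of $\Lambda(d,e)$ with $lr_j>\sigma$ have $lr_j\ge\sigma'$, and hence seminorm $O(b^{\sigma'})$. In the other terms we replace $V_*$ by $V_0$, respectively $U$ by $U_0$. By \eqref{rule1} and \eqref{sup} this costs $O(b^{\sigma+\min(r_1,r_2)})$. With \eqref{eps} and the hypothesis we obtain $[F]\lesssim b^{\sigma'}+o(|\eps|)$. Lemma~\ref{linear} gives $|\eps|\lesssim[F]$, and therefore $|\eps|+[F]\lesssim b^{\sigma'}$.

The lemma also gives $(0,p,q)\in\cS_\sigma(\theta)$ with $\|(p,q)\|_{C^1(J)}\lesssim b^\sigma$ and, for the indices in \eqref{F},
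\begin{equation}\label{close}
[d_l-p_l(U_0)]_1\lesssim b^{\sigma'},\qquad[e_l-q_l(V_0)]_2\lesssim b^{\sigma'}.
\end{equation}
We evaluate the exact identity $G_{0,p,q}=0$ at the mixed point $(U(x),V_*(y))$:
$$\sum_lp_l(U)\,\p_u^lC(U,V_*)+\sum_lq_l(V_*)\,\p_v^lC(U,V_*)=0 .$$
In the first sum expand $\p_u^lC$ in its first argument about $U_0$. In the second sum expand $\p_v^lC$ in its second argument about $V_0$. The resulting coefficients are
$$d_i^*=\sum_{l\le i}p_l(U)\frac{(U-U_0)^{i-l}}{(i-l)!},\qquad e_i^*=\sum_{l\le i}q_l(V_*)\frac{(V_*-V_0)^{i-l}}{(i-l)!}.$$
Only indices with $lr_1\le\sigma$ occur in $d_i^*$, so each summand is $O(b^{\sigma+(i-l)r_1})=O(b^{ir_1})$. The same bound applies to the Taylor remainders, and the corresponding one to $e_i^*$. Hence $\Lambda(d^*,e^*)=O(b^\tau)$ in the supremum norm.

If $ir_1\le\sigma$, then $d_i^*=p_i(U_0)+O(b^{\sigma+r_1})$, and \eqref{close} gives $[d_i-d_i^*]_1\lesssim b^{\sigma'}$. If $ir_1>\sigma$, then $ir_1\ge\sigma'$ and $[d_i-d_i^*]_1\lesssim b^{ir_1}$. The same holds for $e-e^*$. So $(d-d^*,e-e^*)$ satisfies $(H_{\sigma'})$.
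\end{proof}

\begin{theorem}\label{upper}
Assume {\rm(A1)--(A3)}. The following bounds are uniform in $U\in\cU_1$, $V\in\cU_2$ and the drift.

{\rm(a)} If $\tau\in[2\rho,\infty)$ and $\Theta_0$ is $\tau$-regular, then the joint estimator satisfies
$$\sup_{\theta\in\Theta_0}\bbe|\wh\theta-\theta|\lesssim n^{-(1-\kappa)\tau/(2\tau+1)}.$$

{\rm(b)} The two-step estimator with $\tau=2\rho$ satisfies
$$\sup_{\theta\in\Theta}\bbe|\wt\theta-\theta|\lesssim n^{-(1-\kappa)2\rho/(4\rho+1)}.$$
\end{theorem}

\begin{proof}
Both right hand sides equal $b^\tau$. Since $\Theta$ is bounded, it suffices to work on the event of Lemma~\ref{pilot}. On this event the choices required in Section~\ref{s3} are possible. Part (a) follows from the triangle inequality and Proposition~\ref{stab}.

For (b) note that $r_1=r_2=\rho$, so the sums in $\Lambda$ are empty. Thus $(H_0)$ reads $[C_\theta(\wt U,\wt V)-C_\theta(U,V)]\lesssim b^\tau$. The minimum in Step~2 is therefore $O(b^\tau)$, and Proposition~\ref{stab} applies with $\Theta_0=\Theta$.
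\end{proof}

\section{The minimax rate in the full model}\label{s5}

\subsection{Auxiliary results}

In this section $\Delta=1$. We write a jump as $\bx=(e^{-s/\al_1},e^{-t/\al_2})$ and describe L\'evy measures by their densities in $(s,t)$. For instance, the margins $x^{-\al_j}$ and the L\'evy copula $C_\theta$ give the density $\nu_\theta$.

For constants $c_1,c_2>0$ let $\cL$ be the set of densities $\mu$ with
$$c_1e^s\,\mathbf 1_{\{s,t\ge0,\ |s-t|\le1\}}\le\mu(s,t)\le c_2\exp(\min(s,t)-c_0|s-t|).$$
Put $\varpi=\min(1,|\bx|^2)$. Since $\al_j<2$, there is $c_3>0$ such that
\begin{equation}\label{decay}
\varpi\mu\lesssim e^{-c_3(|s|+|t|)},\qquad\mu\in\cL .
\end{equation}
Let $P_\mu$ be the infinitely divisible law with characteristic exponent
$$\mathbf k\mapsto\int\big(e^{i\mathbf k\cdot\bx}-1-i\mathbf k\cdot\arctan\bx\big)\,\mu\,ds\,dt,$$
where $\arctan$ acts componentwise. The Hellinger distance $H$ is the $L^2$ distance between the square roots of the densities.

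\begin{lemma}\label{hell}
Let $\mu_0,\mu_1\in\cL$.

{\rm(a)} There is a set $\mathcal F$ of smooth functions on $\bbr^2$, depending only on $\cL$, such that
$$H^2(P_{\mu_0},P_{\mu_1})\le\sup_{F\in\mathcal F}\Big|\int F(\bx)(\mu_1-\mu_0)\,ds\,dt\Big| .$$
The derivatives of any fixed order are uniformly bounded over $\mathcal F$, and $|F|\lesssim\varpi$.

{\rm(b)} Let $g=(\mu_1-\mu_0)/(\mu_1+\mu_0)$, and let $\mathfrak m$ be the measure with density $\varpi(\mu_0+\mu_1)$. Then, with a constant depending only on $\cL$,
$$H(P_{\mu_0},P_{\mu_1})\lesssim\int_0^1\mathfrak m(|g|>r)^{1/2}\,dr .$$
\end{lemma}

We write $\langle\cdot\rangle$ for the mean over a phase $\varphi\in[0,2\pi]$.

\begin{lemma}\label{poly}
{\rm(a)} For each $M$ there is a smooth function $W(z,\varphi)$, defined for $z$ near $0\in\bbr^M$ and $2\pi$-periodic in $\varphi$, such that $\langle W(z,\cdot)^l\rangle=\langle W(0,\cdot)^l\rangle+z_l$ for $l=1,\dots,M$.

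{\rm(b)} If $(\eps,p,q)\in\cS_\sigma(\theta)$, then $\cS_\sigma(\theta)$ has an element with the same $\eps$ and with coefficients
\begin{equation}\label{pi}
p_l(u)=u^l\pi_{1l}(\log u),\qquad q_l(v)=v^l\pi_{2l}(\log v),\qquad\pi_{jl}\text{ polynomials}.
\end{equation}
\end{lemma}

\subsection{Lower bounds and the main result}

We first show that an exact or approximate solution of $G_{\eps,p,q}=0$ can be realized by oscillating margins.

\begin{proposition}\label{two}
Let $\theta_0$ be an interior point of $\Theta$, and let $\nu=\nu_{\theta_0}$, $\sigma\ge2\rho$ and $|\eps|=1$. Take $p,q$ of the form \eqref{pi} and put $\psi=\p_s\p_tG_{\eps,p,q}(e^s,e^t)/\nu$, with $G$ formed at $\theta_0$. Let
$$\la=n^{-\gamma_1},\qquad b=n^{-\gamma_2},\qquad0<\eta\lesssim b^\sigma n^{-\gamma_3},$$
where $0<\gamma_1<\gamma_2$ and $\gamma_3>0$. Then the model contains two processes, with parameters $\theta_0$ and $\theta_1=\theta_0+\eta\eps$, for which the laws of $\bS(1)$ have Hellinger distance at most
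$$c_4\,\eta\,\|\psi\|_{L^4(\varpi\nu)}+\eta\,\la^{1/2}(\log n)^{O(1)}+O(1/n).$$
The constant $c_4$ does not depend on $\sigma,p,q,\eta$ or the $\gamma_i$.
\end{proposition}

\begin{proof}
We write $\ell$ for a power of $\log n$, which may change from line to line.

\medskip
\noindent{\bf Step 1 : The margins.} Let $L>\gamma_1$ be a large constant. Let $\chi:\bbr\to[0,1]$ be smooth, equal to $1$ on $[\log\la+1,L\log n]$ and supported in $[\log\la,L\log n+1]$, with derivatives bounded uniformly in $n$. Choose $M>\sigma/\rho$ with $b^{M\rho}\le n^{-2}$, and set $\pi_{jl}=0$ for those $l\le M$ that do not occur in \eqref{G}. With a small constant $c>0$ put
$$\Omega_j=b^{-1/\al_j},\qquad a_j=c\,\Omega_j^{-\beta_j}=c\,b^{\rho_j},\qquad z_j(s)=\big(l!\,\eta\,a_j^{-l}\pi_{jl}(s)\big)_{l=1,\dots,M}.$$
On the support of $\chi$, the function $z_j$ and its derivatives are $O(\ell n^{-\gamma_3})$. So we can define
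$$\xi_j^0(s,\varphi)=a_j\chi(s)W(0,\varphi),\qquad\xi_j^1(s,\varphi)=a_j\chi(s)W(z_j(s),\varphi).$$
The moments $m^i_{jl}(s)=\langle\xi_j^i(s,\cdot)^l\rangle$ satisfy
\begin{equation}\label{mom}
m^1_{jl}-m^0_{jl}=l!\,\eta\,\chi^l\pi_{jl},\qquad l=1,\dots,M .
\end{equation}

Process $i$ has the parameter $\theta_i$, and its $j$th tail integral at $x=e^{-s/\al_j}$ is
$$e^s\big(1+\xi^i_j(s,\Omega_js)\big).$$
The $l$th derivative of $s\mapsto\xi^i_j(s,\Omega_js)$ is $O(c\,\Omega_j^{l-\beta_j})$, and $\beta_j\ge1$. For small $c$ this function and its first derivative are therefore at most $1/4$ in modulus, and the tail integral belongs to $\cU_j$.

With $u=e^s$, $v=e^t$ and $c_\theta=\p_u\p_vC_\theta$, the L\'evy density of process $i$ is
\begin{equation}\label{dens}
\mu_i=(1+\xi_1+\xi_1')(1+\xi_2+\xi_2')\,uv\,c_{\theta_i}\big(u(1+\xi_1),v(1+\xi_2)\big),
\end{equation}
where $\xi_1=\xi^i_1(s,\Omega_1s)$ and $\xi_2=\xi_2^i(t,\Omega_2t)$. We choose the drift so that $\bS(1)$ has law $P_{\mu_i}$.

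We may also freeze the phase in one or both margins, that is, use $\xi_j=\xi^i_j(\cdot,\varphi_j)$ in \eqref{dens}. Let $\ov\mu_i$ be the mean of the resulting density over $\varphi_1$ and $\varphi_2$. By (A2) and homogeneity, all these densities lie in a class $\cL$ whose constants depend only on the family $(C_\theta)$.

\medskip
\noindent{\bf Step 2 : The oscillations are invisible.} We claim that $H(P_{\mu_i},P_{\ov\mu_i})=O(1/n)$.

First average over $\varphi_1$ only, keeping the second margin $V$ fixed. In the coordinates $s$ and $v=V(y)$, the L\'evy density changes by $\frac d{ds}\Psi(s,v,\Omega_1s)$, where $\Psi(s,v,\varphi)$ is $\p_vC_{\theta_i}(e^s(1+\xi^i_1(s,\varphi)),v)$ minus its mean over $\varphi$. The function $\Psi$ vanishes for $s$ outside the support of $\chi$. By (A1) and (A2), $\Psi$ and each of its partial derivatives in $(s,\varphi)$ have $L^1(dv)$ norm $O(e^s)=O(n^L)$.

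For $F\in\mathcal F$, the $l$th derivative of $s\mapsto F(e^{-s/\al_1},y)$ is $O(\la^{-l/\al_1})$ on the support of $\chi$. Move $d/ds$ onto $F$ and expand $\Psi$ into its Fourier series in $\varphi$, which has no constant term. Then integrate by parts $l\ge2$ more times in $s$. The integral in Lemma~\ref{hell}(a) is thus bounded by a multiple of
$$\ell\,n^L\la^{-(l+1)/\al_1}\Omega_1^{-l}=\ell\,n^L\la^{-1/\al_1}(b/\la)^{l/\al_1}.$$
This is $O(n^{-2})$ for large $l$. The same bound holds for averaging over $\varphi_2$, uniformly in the frozen phase $\varphi_1$. The claim follows.

\medskip
\noindent{\bf Step 3 : The averaged densities are close.} Let $E=[-L\log n,L\log n]^2$. By \eqref{decay} we can take $L$ so large that $\int_{E^c}\varpi\ov\mu_i=O(n^{-2})$.

On $E$, (A2) shows that each derivative of $\nu_\theta$ in $(\theta,s,t)$ is $O(\ell\nu)$, also after a shift of the arguments by $O(b^\rho)$. We apply Taylor's formula to $c_{\theta_i}$ in \eqref{dens} and average over the phases. This gives on $E$
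\begin{equation}\label{exp}
\ov\mu_i=uv\sum_{l,l'=0}^{M-1}A^i_{1l}(s)A^i_{2l'}(t)\,u^lv^{l'}\p_u^l\p_v^{l'}c_{\theta_i}(u,v)+O(\ell n^{-2}\nu),
\end{equation}
where
$$A^i_{jl}=\frac1{l!}\Big(m^i_{jl}+m^i_{j,l+1}+\frac{(m^i_{j,l+1})'}{l+1}\Big)=\mathbf 1_{\{l=0\}}+O(b^\rho).$$
In particular, $\ov\mu_i=(1+o(1))\nu$ on $E$.

By \eqref{mom}, $A^1_{jl}-A^0_{jl}=O(\ell\eta)$. In \eqref{exp} pass from $i=0$ to $i=1$ in one of the three factors $A^i_{1l}$, $A^i_{2l'}$ and $c_{\theta_i}$ at a time. Up to $O(\ell\eta b^\rho\nu)$, the other two factors may be replaced by their leading terms, and $c_{\theta_1}-c_{\theta_0}$ by $\eta\,\eps\cdot\dot c_{\theta_0}$. For any function $m(s)$ and $l\ge1$ we have
$$\p_s\p_t\big(m\,u^l\p_u^lC_\theta\big)=uv\big((m'+lm)\,u^{l-1}\p_u^{l-1}c_\theta+m\,u^l\p_u^lc_\theta\big).$$
Together with \eqref{mom} this identifies the leading terms, and we get on $E$
$$\ov\mu_1-\ov\mu_0=\eta\,\p_s\p_tG^\chi+O\big(\ell(\eta b^\rho+n^{-2})\nu\big).$$
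Here $G^\chi$ is $G_{\eps,p,q}(e^s,e^t)$ with $\pi_{jl}$ replaced by $\chi^l\pi_{jl}$.

We now apply Lemma~\ref{hell}(b) to $\ov\mu_0$ and $\ov\mu_1$. Its integral is subadditive over a partition of the plane, and we use three parts.
\begin{itemize}
\item On $E_1=E\cap\{s,t>\log\la+1\}$ we have $\chi=1$, so that $|g|\le\eta|\psi|+O(\ell(\eta b^\rho+n^{-2}))$. Since $\mathfrak m$ has bounded mass, Markov's inequality bounds the contribution by a multiple of $\|g\mathbf 1_{E_1}\|_{L^4(\varpi\nu)}$. The constant depends only on $\cL$.
\item On $E\setminus E_1$ we have $|g|=O(\ell\eta)$, and the mass is $O(\la)$. The contribution is $O(\ell\eta\la^{1/2})$.
\item The contribution of $E^c$ is $O(1/n)$.
\end{itemize}
Since $b^\rho\le\la^{1/2}$, these bounds and Step~2 prove the proposition.
\end{proof}

\begin{theorem}\label{lower}
Assume {\rm(A1)--(A3)}.

{\rm(a)} Let $\theta_0$ be an interior point of $\Theta$ with $\tau=\tau(\theta_0)<\infty$, and let $\kappa>0$. The model contains two sequences of processes, with parameters $\theta_0$ and $\theta_n$ at distance $n^{-(1+\kappa)\tau/(2\tau+1)}$, such that the total variation distance between the laws of the observations tends to zero. In particular, $\cR_n\gtrsim n^{-(1+\kappa)\tau/(2\tau+1)}$.

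{\rm(b)} For every family, $\cR_n\gtrsim n^{-1/2}$.

{\rm(c)} For the Clayton family, $\sqrt n\,\cR_n\to\infty$.
\end{theorem}

\begin{proof}
If two laws of $\bS(1)$ have Hellinger distance $H$, then the laws of the observations have total variation distance at most $\sqrt nH$. If their parameters are at distance $\eta$, Le Cam's two-point bound gives
\begin{equation}\label{lecam}
\cR_n\ge\tfrac12\eta\,(1-\sqrt nH).
\end{equation}

(a) By Lemma~\ref{poly}(b) we can apply Proposition~\ref{two} with $\sigma=\tau$ and $\psi=0$. Take $\la=n^{-1/(2\tau+1)}$, $b=\la^{1+\kappa/2}$ and $\eta=\la^{(1+\kappa)\tau}$. Then $\eta\la^{1/2}=\la^{\kappa\tau}n^{-1/2}$, so that $\sqrt nH\to0$.

(b) For any $\sigma,p,q$ as in Proposition~\ref{two} and any $D>0$, we may take $b=n^{-1/(4\sigma)}$, $\la=b^{1/2}$ and $\eta=Dn^{-1/2}$. Then \eqref{lecam} yields
\begin{equation}\label{rootn}
\liminf_{n\to\infty}\sqrt n\,\cR_n\ge\tfrac12D\big(1-c_4D\|\psi\|_{L^4(\varpi\nu)}\big).
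\end{equation}
For $p=q=0$ the norm is finite by (A2) and \eqref{decay}. Now choose $D$ small.

(c) By \eqref{rootn} it suffices to make $\|\psi\|_{L^4(\varpi\nu)}$ arbitrarily small. We use the notation of Example~\ref{exCl} at $\theta=\theta_0$ and put $\omega=A/(A+B)$, which is a function of $s-t$. Then
$$\p_s\omega=-\theta\omega(1-\omega),\qquad\nu=(1+\theta)e^t\omega(1-\omega)^{1+\gamma}\le(1+\theta)e^{\min(s,t)}\omega(1-\omega).$$
Hence the $L^4(\varpi\nu)$ norm of a function of $\omega$ is bounded by a multiple of its norm in $L^4(0,1)$.

Let $X$ be the space of all $g\in L^4(0,1)$ with
$$\int_0^1g(\omega)(1-\omega)^\gamma d\omega=\int_0^1g(\omega)\,\omega^\gamma d\omega=0 .$$
These conditions say that $\int g\nu\,ds=0$ and $\int g\nu\,dt=0$. Since $\int\nu_\theta\,ds=e^t$ and $\int\nu_\theta\,dt=e^s$ for all $\theta$, the space $X$ contains $\p_\theta\log\nu_\theta$ and, for $l\ge2$, the function
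$$g_l=\frac{\p_s\p_t(u^l\p_u^lC_\theta)}\nu=\frac{\p_s(\p_s-1)\cdots(\p_s-l+1)\nu}\nu .$$
The identity
$$\p_s(g\nu)=-\theta\big(\omega(1-\omega)g'+(1-(2+\gamma)\omega)g\big)\nu$$
shows that $g_l$ is a polynomial in $\omega$ of exact degree $l$.

The two conditions defining $X$ are linearly independent on the polynomials of degree at most one. So the $g_l$, $l\ge2$, span all polynomials in $X$. These are dense in $X$: approximate by an arbitrary polynomial and correct by a small linear one. Thus $\psi=\p_\theta\log\nu_\theta+\sum_l\pi_{1l}g_l$ can be made arbitrarily small with $q=0$, constant $\pi_{1l}$ and large $\sigma$.
\end{proof}

Combining the two bounds gives our main result.

\begin{theorem}\label{main}
Assume {\rm(A1)--(A3)}, and let $\al_j\in(0,2)$, $\beta_j\ge1$ and $R>0$. Suppose that $\tau(\theta)=\tau\in[2\rho,\infty]$ for all $\theta\in\Theta$, and that $\dim\cS_\sigma(\theta)$ does not depend on $\theta$ for $\sigma<\tau$. Then, for every sequence of spacings $\Delta$,
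$$\cR_n=n^{-\tau/(2\tau+1)+o(1)},$$
where $\tau/(2\tau+1)=1/2$ for $\tau=\infty$. In particular, for a compact parameter interval in $(0,\infty)$:
\begin{itemize}
\item[\rm(i)] for the H\"usler--Reiss family, $\cR_n=n^{-2\rho/(4\rho+1)+o(1)}$;
\item[\rm(ii)] for the Clayton family, $\cR_n=n^{-1/2+o(1)}$ and $\sqrt n\,\cR_n\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
For finite $\tau$ let $\kappa\to0$ in Theorems~\ref{upper}(a) and~\ref{lower}(a). For $\tau=\infty$ the set $\Theta$ is $\tau'$-regular for every finite $\tau'$. Apply Theorem~\ref{upper}(a) with large $\tau'$ and small $\kappa$, and use Theorem~\ref{lower}(b). Parts (i) and (ii) follow from Examples~\ref{exHR} and~\ref{exCl} and Theorem~\ref{lower}(c).
\end{proof}

\begin{remark}
The constancy assumptions in Theorem~\ref{main} serve only to make the upper bound uniform in $\theta$. At a single interior point $\theta_0$ with $\tau(\theta_0)<\infty$, Theorem~\ref{upper}(a) with $\Theta_0=\{\theta_0\}$ and Theorem~\ref{lower}(a) give matching exponents under (A1)--(A3) alone.
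\end{remark}

\section{Comparison of estimation procedures}\label{s6}

Table~\ref{tab} summarizes the results for common indices $\al$ and $\beta$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & H\"usler--Reiss & Clayton\\\hline
Two-step estimator, Theorem~\ref{upper}(b) & $2\beta/(4\beta+\al)$ & $2\beta/(4\beta+\al)$\\\hline
Joint estimator, Theorem~\ref{upper}(a) & $2\beta/(4\beta+\al)$ & $1/2$\\\hline
Best possible, Theorem~\ref{lower} & $2\beta/(4\beta+\al)$ & $1/2$\\\hline
\end{tabular}
\caption{\label{tab}Exponents of $1/n$ in the risk. The first two rows give the suprema, over the tuning constants, of the exponents guaranteed by the upper bounds.}
\end{table}

All entries exceed the value $1/3$ that limits the rate in~\cite{BV}. For $\al=1/2$, the index simulated in~\cite{EK2}, and Lipschitz margins, the two-step exponent is $4/9$.

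For the H\"usler--Reiss family, estimating the margins separately costs nothing in the exponent. The loss against $n^{-1/2}$ is caused by the data, in which an oscillating margin and weaker dependence look alike. For the Clayton family these two effects can be told apart. The information needed for this lies in the joint law, since the oscillations are invisible in each component alone, and the joint estimator uses it. We do not prove a lower bound specific to the two-step estimator.

If $\al_1,\al_2<1$, the results remain true within the class of subordinators. Indeed, a sufficiently large common drift makes both processes in Proposition~\ref{two} increasing. The factors $n^{o(1)}$ are not determined here, and we have not addressed adaptation to $\al_j$, $\beta_j$ and $R$ or the numerical computation of the estimators.

\section{Appendix}

\noindent{\em Proof of Lemma~\ref{pilot}. }
The $Y_i$ are distributed as the increments over time $\Delta$ of a L\'evy process $Z$ with generator
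$$\mathcal Ag(\by)=\int\big(g(\by+\bx)+g(\by-\bx)-2g(\by)\big)\,\Pi(d\bx).$$
For a test function $\chi$ on $I^2$ put $g(\bx)=\iint\chi(x,y)\mathbf 1_{\{x\le x_1,\,y\le x_2\}}\,dx\,dy$ and $f(t)=\bbe g(Z(t))$. Then $f(0)=0$ and $f'(0)=\int g\,d\Pi=\iint\chi\,C_\theta(U,V)$.

We have $\|\p_1^i\p_2^lg\|_\infty\lesssim h_1^{-i}h_2^{-l}$ for $i+l\le N=2K+2$. The operator $\mathcal A$ commutes with derivatives. Each application of it uses two derivatives and, by \eqref{h}, costs a factor of order
$$\int\min\big(1,(x_1/h_1)^2+(x_2/h_2)^2\big)\,\Pi(d\bx)\lesssim h_1^{-\al_1}+h_2^{-\al_2}\lesssim b^{-1}.$$
Hence $|f^{(K+1)}|\le\|\mathcal A^{K+1}g\|_\infty\lesssim b^{-K-1}$.

The sum $\sum_{m=1}^K(-1)^{m+1}\binom Kmm^{i-1}$ equals $1$ for $i=1$ and $0$ for $2\le i\le K$. Taylor's formula therefore gives
$$\iint\chi\,\bbe\wh T=\frac1\Delta\sum_{m=1}^K\frac{(-1)^{m+1}}m\binom Kmf(m\Delta)=f'(0)+O(\Delta^Kb^{-K-1}).$$
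Thus $[\bbe\wh T-C_\theta(U,V)]\lesssim\Delta^{\kappa K}/b=o(b^\tau)$.

Next apply $\mathcal A$ to a fixed smooth function with bounded derivatives and values in $[0,1]$, which vanishes at $0$ and equals $1$ for $x_j\ge x_-$. This shows that $\bbp(Z_j(m\Delta)\ge x_-)\lesssim\Delta$. As $n\Delta\ge1$, Rosenthal's inequality for binomial variables and Jensen's inequality yield, for every $i\ge2$,
$$\bbe\|\wh T-\bbe\wh T\|_{L^1(I^2)}^i\lesssim(n\Delta)^{-i/2}=(b^\tau\Delta^{\kappa\tau})^i .$$
For large $i$, Markov's inequality gives $\bbp([\wh T-\bbe\wh T]>b^\tau/2)=O(1/n)$. The margins are treated in the same way, with $g$ depending on one coordinate.
\hfill$\Box$

\bigskip
\noindent{\em Proof of Lemma~\ref{linear}. }
Write $C=C_\theta$. For fixed $u$ the functions $\p_u^lC(u,\cdot)$, $l\ge2$, are linearly independent on every interval. Otherwise analyticity and homogeneity would give a nontrivial identity $\sum_la_lu^l\p_u^lC\equiv0$ with constants $a_l$. Then $\nu_\theta(\cdot,t)$ would solve a nontrivial linear differential equation with constant coefficients. This is impossible for a nonzero integrable function on $\bbr$.

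Fix a smooth $\zeta\ge0$, $\zeta\not\equiv0$, with compact support in $(1,2)$. For the indices $i,l$ of the first sum in \eqref{G}, the Gram matrix $\Gamma_{il}(u)=\int\zeta(v)\,\p_u^iC\,\p_u^lC\,dv$ is therefore invertible. The functions $w_i(u,v)=\zeta(v)\sum_l(\Gamma(u)^{-1})_{il}\,\p_u^lC(u,v)$ satisfy
$$\int w_i(u,v)\,\p_u^lC(u,v)\,dv=\mathbf 1_{\{i=l\}}.$$

Let $\mathcal X$ be the Banach space of all $\xi=(\eps,p,q)$ with $p_l,q_l\in C(J)$. Define $\cK_\theta\xi=(\eps,\ov p,\ov q)$ by
$$\ov p_i(u)=-\int w_i(u,v)\Big(\eps\cdot\dot C(u,v)+\sum_lq_l(v)\,\p_v^lC(u,v)\Big)dv$$
and by the symmetric formula for $\ov q$. The operator $\cK_\theta$ maps boundedly into $C^1$ functions, so it is compact. Moreover, $\ov p$ and $\ov q$ are analytic on all of $(0,\infty)$.

Let $T_\theta\xi=(\xi-\cK_\theta\xi,\,G_\xi)$. The second entry is regarded as a function on $(1,2)^2$, with norm $\sup|\iint G_\xi w|$ over all $w\in C_c^\infty((1,2)^2)$ with $\|w\|_{C^N}\le1$. The operator $T_\theta$ is bounded and norm continuous in $\theta$.

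Its kernel is $\cS_\sigma(\theta)$, restricted to $J$. Indeed, if $T_\theta\xi=0$, then $p$ and $q$ extend analytically to $(0,\infty)$, and $G_\xi$ vanishes on $(1,2)^2$ and hence everywhere. Conversely, integrating $G_\xi=0$ against the $w_i$ and their symmetric counterparts gives $\xi=\cK_\theta\xi$. The fixed points of a compact operator form a space of finite dimension, which proves (a).

Fix $\theta_0\in\Theta_0$ and a closed complement $\mathcal Y$ of $\ker T_{\theta_0}$. Then $T_{\theta_0}$ is bounded below on $\mathcal Y$. Otherwise there would be unit vectors $\xi_i\in\mathcal Y$ with $T_{\theta_0}\xi_i\to0$, and by compactness of $\cK_{\theta_0}$ a subsequence would converge to a unit vector in $\mathcal Y\cap\ker T_{\theta_0}$. The lower bound persists for $\theta$ near $\theta_0$. For such $\theta\in\Theta_0$ the kernels have equal dimension, so that $\mathcal X=\ker T_\theta\oplus\mathcal Y$. Since $\Theta_0$ is compact, we obtain
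\begin{equation}\label{dist}
\operatorname{dist}(\xi,\cS_\sigma(\theta))\lesssim\|T_\theta\xi\|,\qquad\xi\in\mathcal X,\ \theta\in\Theta_0 .
\end{equation}

Now let $F$ be as in \eqref{F}. Define $\xi^\circ=(\eps,p^\circ,q^\circ)$ by
$$p_i^\circ(u)=-\int w_i(u,v)\,\eps\cdot\dot C(u,v)\,dv+\sum_l\int_Ie_l(y)\,w_i(u,V_0(y))\,\p_v^lC(u,V_0(y))\,V_0'(y)\,dy$$
and by the symmetric formula for $q^\circ$. The factor of $e_l$ is a bounded multiple of a test function, uniformly in $u\in J$. Hence $\|\xi^\circ\|\lesssim|\eps|+\sum[d_l]_1+\sum[e_l]_2$.

By \eqref{rule2} and the choice of $w_i$,
$$d_i(x)-p_i^\circ(U_0(x))=-\int_IF(x,y)\,w_i(U_0(x),V_0(y))\,V_0'(y)\,dy .$$
For a test function $\chi$ on $I$, the product $\chi\,w_i(U_0,V_0)V_0'$ is a bounded multiple of a test function on $I^2$. Together with the symmetric argument this gives
\begin{equation}\label{circ}
[d_i-p_i^\circ(U_0)]_1\lesssim[F],\qquad[e_i-q_i^\circ(V_0)]_2\lesssim[F].
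\end{equation}

Replace $d_l$ and $e_l$ by $p^\circ_l(U_0)$ and $q_l^\circ(V_0)$ in the definition of $\xi^\circ$. By \eqref{rule2} the result is $\cK_\theta\xi^\circ$, so \eqref{circ} gives $\|\xi^\circ-\cK_\theta\xi^\circ\|\lesssim[F]$. The same replacement in \eqref{F} gives $[G_{\xi^\circ}(U_0,V_0)]\lesssim[F]$, by \eqref{rule1}. Testing with $w(U_0,V_0)U_0'V_0'$ we conclude that $\|T_\theta\xi^\circ\|\lesssim[F]$.

By \eqref{dist} there is an element of $\cS_\sigma(\theta)$ within distance $O([F])$ of $\xi^\circ$. Since $\sigma<\tau(\theta)$, it has the form $(0,p,q)$. With \eqref{circ} this proves the first inequality in (b). The second follows from the bound on $\|\xi^\circ\|$ and from $(0,p,q)=\cK_\theta(0,p,q)$.
\hfill$\Box$

\bigskip
\noindent{\em Proof of Lemma~\ref{hell}. }
Let $\mu_*$ be the lower bound in the definition of $\cL$. For $|\mathbf k|\ge1$ choose $r\ge0$ such that $(e^{-r/\al_1}k_1,e^{-r/\al_2}k_2)$ is a unit vector. Restricting the integral to $[r,r+1]^2$ and using compactness of the unit circle, we get
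$$\int(1-\cos(\mathbf k\cdot\bx))\,\mu_*\,ds\,dt\gtrsim e^r\ge|\mathbf k|^{\min(\al_1,\al_2)}.$$
As the jumps of $\mu_*$ are bounded, its characteristic exponent is smooth with derivatives of polynomial growth. So $P_{\mu_*}$ has a Schwartz density. It is a convolution factor of $P_\mu$ for every $\mu\in\cL$. Hence the density $f$ of $P_\mu$ is smooth, and each of its derivatives is bounded in $L^1$, uniformly over $\cL$.

For a signed density $\delta$ put $\|\delta\|_*=\int\varpi|\delta|$ and
$$B_\delta f(\by)=\int\big(f(\by-\bx)-f(\by)+\arctan\bx\cdot\nabla f(\by)\big)\,\delta\,ds\,dt .$$
The operator $B_\delta$ maps the Sobolev space $W^{i+2,1}$ into $W^{i,1}$ with norm $O(\|\delta\|_*)$. Suppose that $\mu+z\delta\in\cL$ for $z$ in an interval, and let $f_z$ be the density of $P_{\mu+z\delta}$. Fourier inversion gives $\p_z^if_z=B_\delta^if_z$.

(a) Take $\mu=\mu_0$ and $\delta=\mu_1-\mu_0$. Then $H^2\le\|f_1-f_0\|_1\le\sup_{0\le z\le1}\|B_\delta f_z\|_1$. For measurable $\phi$ with $|\phi|\le1$ put $F_1(\bx)=\int\phi(\by+\bx)f_z(\by)\,d\by$. We have $\int\phi\,B_\delta f_z=\int F\delta$, where
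$$F(\bx)=F_1(\bx)-F_1(0)-\arctan\bx\cdot\nabla F_1(0).$$
The set $\mathcal F$ of all functions obtained in this way from densities in $\cL$ has the stated properties.

(b) We use a local form of Glaeser's inequality~\cite{Gl}. Let $\phi\ge0$ be smooth on $[-1,1]$ and let $D=\sup(|\phi''|+2|\phi'|)>0$. For $|z|\le1/2$, Taylor's formula with the step $-\phi'(z)/D$ gives $\phi'(z)^2\le2D\phi(z)$. Consequently $(\sqrt{\phi(z)}-\sqrt{\phi(0)})^2\le Dz^2/2$. Moreover, $D\lesssim\sum_{i=1}^3\int_{-1}^1|\phi^{(i)}|$.

Let $\mu\in\cL$ and $|\delta|\le\mu/2$. For $|z|\le1$ the density $\mu+z\delta$ lies in the class with constants $c_1/2$ and $2c_2$. Apply the inequality to $\phi(z)=f_z(\by)$ and integrate over $\by$. Since $\|\delta\|_*$ is bounded, we obtain
\begin{equation}\label{fisher}
H^2(P_\mu,P_{\mu+z\delta})\lesssim z^2\|\delta\|_*,\qquad|z|\le1/2 .
\end{equation}

Now change $\mu_0$ into $\mu_1$ on one set at a time, first on $\{|g|>1/16\}$ and then on $E_i=\{2^{-i-1}<|g|\le2^{-i}\}$ for $i=4,5,\dots$ All intermediate densities belong to $\cL$, and by (a) their laws converge to $P_{\mu_1}$ in Hellinger distance. Again by (a), the first change costs $O(\mathfrak m(|g|>1/16)^{1/2})$.

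For $E_i$ use \eqref{fisher} with $\delta=2^{i-3}(\mu_1-\mu_0)\mathbf 1_{E_i}$ and $z=2^{3-i}$. This is allowed, because $|\delta|\le(\mu_0+\mu_1)/8\le\mu_0/2$ on $E_i$. The cost is of order
$$2^{-i}\mathfrak m(E_i)^{1/2}\le4\int_{2^{-i-2}}^{2^{-i-1}}\mathfrak m(|g|>r)^{1/2}\,dr .$$
Summation over $i$ proves (b).
\hfill$\Box$

\bigskip
\noindent{\em Proof of Lemma~\ref{poly}. }
(a) Consider the map that sends $y\in\bbr^M$ to the first $M$ moments of $\cos\varphi+\sum_{i=1}^My_i\cos^{i-1}\varphi$. Its Jacobian at $0$ has the entries $l\,\langle\cos^{l-1}\varphi\,\cos^{i-1}\varphi\rangle$. Up to row factors this is the Gram matrix of linearly independent functions. The inverse function theorem gives $W$.

(b) Write the coefficients of an element of $\cS_\sigma(\theta)$ as in \eqref{pi}, but with analytic functions $\pi_{jl}$. The functions $\dot C_\theta$, $u^l\p_u^lC_\theta$ and $v^l\p_v^lC_\theta$ are homogeneous of order one. Applying $u\p_u+v\p_v-1$ to $G_{\eps,p,q}=0$ therefore shows that $\mathcal D(\eps,\pi)=(0,\pi')$ maps $\cS_\sigma(\theta)$ into itself.

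By Lemma~\ref{linear}(a), $\cS_\sigma(\theta)=\ker\mathcal D^i\oplus\operatorname{ran}\mathcal D^i$ for large $i$. All elements of the range have $\eps=0$. So the component of $(\eps,\pi)$ in $\ker\mathcal D^i$ has the same $\eps$, and its functions $\pi_{jl}$ are polynomials.
\hfill$\Box$

\end{document}
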